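# A Complement to Pontryagin's Principle for State-Constrained Parabolic Problems with Unbounded Boundary Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study boundary control problems for semilinear parabolic equations with continuous data, two-sided pointwise state constraints and unbounded controls. Under growth conditions and a sign condition on the boundary flux, we show that optimal controls satisfy a second first-order condition besides Pontryagin's principle. At almost every boundary point, the adjoint state extends to a nonincreasing function on the whole interval of admissible states, along which the Hamiltonian has nonnegative slope at infinity. For costs with linear growth in the control, this condition can fail at a strict $L^\sigma$-local minimizer. Conversely, the two conditions in qualified form imply first-order stationarity, provided that the reference control is bounded, the terminal cost is convex, the adjoint state is bounded with continuous boundary values, and the data are regular at infinity.

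**Keywords.** Optimal control, semilinear parabolic equations, state constraints, unbounded controls, Pontryagin's principle, concentration effects.

## 1 Introduction.

We consider the system

$$\frac{\partial y}{\partial t}+Ay+f(x,t,y)=0\ \text{ in }Q,\qquad \frac{\partial y}{\partial n_A}+g(s,t,y,v)=0\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega,\tag{1}$$

where $Q=\Omega\times]0,T[$, $\Sigma=\Gamma\times]0,T[$, $\Gamma=\partial\Omega$, and $A$ is an elliptic operator. A pair $(y,v)$ is *admissible* if it satisfies (1) and

$$v\in V_{ad}=\{v\in L^\sigma(\Sigma)\mid v(s,t)\in K\text{ a.e.}\},\qquad a\le y\le b\ \text{ on }\overline Q.\tag{2}$$

The set $K$ is closed and may be unbounded. Problem $(P)$ is to minimize, over admissible pairs,

$$J(y,v)=\int_QF(x,t,y)\,dxdt+\int_\Sigma G(s,t,y,v)\,dsdt+\int_\Omega L(x,y(T))\,dx.\tag{3}$$

For bounded controls, Pontryagin's principle for such problems is proved in [3], [9], [11]. Raymond and Zidani [14] extended it to unbounded controls; see also [15], and [5] for local solutions and mixed constraints. Their main obstacle is that the state is not continuous with respect to Ekeland's distance on $V_{ad}$. They restore continuity by comparing the optimal control $\bar v$ only with controls satisfying $|v-\bar v|\le k$, and they let $k$ tend to infinity at the end. All the perturbations they use therefore leave the state uniformly close to the optimal state $\bar y$.

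We ask whether this truncation loses first-order information. It does, and we determine what is lost. The reason is that a boundary has no heat capacity. A flux proportional to $t^{-1/2}$ raises the boundary temperature at once to any chosen level, and holding that level for a time $\tau$ takes an amount of heat of order $\sqrt\tau$. An arbitrarily small amount of heat can thus be supplied at a temperature $\eta$ far from $\bar y$, and it is paid for at the price valid at $\eta$.

Theorem 2.1 gives the resulting optimality condition, which involves all the states $\eta\in[a,b]$. For instance, let $g=-\beta(y)v$, $G=v$ and $v\ge0$, with $\beta$ positive and increasing. In qualified form, Pontryagin's principle gives $\bar p\ge-1/\beta(\bar y)$ for the adjoint state. The new condition gives $\bar p\ge-1/\beta(b)$, even where the state constraint is inactive. Theorem 2.2 is a converse: under the additional assumptions listed in the abstract, no further first-order condition exists.

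Concentration of controls has been studied from other viewpoints. Arada [1] relaxes problems of the type considered in [14], and measure-valued controls are used in [4]. For ordinary differential equations, impulses are treated by graph completions [2], [13] or by DiPerna–Majda measures [10]. The interaction of impulses with a state-dependent cost is the subject of [8]. In that setting a jump of the state needs an impulse of comparable size, so it is not a small perturbation. Mazari-Fouquer and Nadin [12] use concentrated perturbations to localize second-order conditions for bounded distributed controls. Small sets carrying a finite change of the state are familiar from the work of Cioranescu and Murat [6]. To our knowledge, the condition of Theorem 2.1 is new. We borrow the diffuse perturbations of [11], [14] for the last step of our construction, and the separation of relaxed variations from [16].

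Section 2 contains the assumptions, the results and examples. Section 3 collects estimates for the state equation. In Section 4 we construct the pulsed perturbations, and in Section 5 we prove the two theorems.

## 2 Assumptions and main results.

The set $\Omega\subset\mathbb R^N$, $N\ge2$, is bounded, open and of class $C^\infty$. The operator $Ay=-\sum D_i(a_{ij}D_jy)$ is uniformly elliptic, with symmetric coefficients in $C^\infty(\overline\Omega)$. We fix $\sigma>N+1$, with conjugate exponent $\sigma'$. Points of $\overline\Sigma$ are written $z=(s,t)$, and this argument is often omitted. The measure of a set $E$ is $|E|$ and its characteristic function is $\chi_E$.

### 2.1 Assumptions.

**(A1)** The functions $f,F,f'_y,F'_y$ are bounded and continuous on $\overline Q\times\mathbb R$. The functions $L,L'_y$ are bounded and continuous on $\overline\Omega\times\mathbb R$.

**(A2)** The functions $g,G,g'_y,G'_y$ are continuous on $\overline\Sigma\times\mathbb R\times K$, and for some $C,M\ge0$,

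$$|g|+|g'_y|\le C(1+|v|),\qquad |G|+|G'_y|\le C(1+|v|^\sigma),\qquad G\ge-M(1+|g|).$$

**(A3)** The set $K$ is a nonempty closed subset of a Euclidean space, $y_0\in C(\overline\Omega)$, $a,b\in C(\overline Q)$, and $a<b$ on $\overline Q$.

We call $R=(g^\infty,G^\infty)$ a *recession pair* if there are $v_n\in K$ with $|v_n|\to\infty$ and

$$\frac{g(\cdot,\cdot,v_n)}{|v_n|}\to g^\infty,\qquad \frac{G(\cdot,\cdot,v_n)}{|v_n|}\to G^\infty\qquad\text{locally uniformly on }\overline\Sigma\times\mathbb R.$$

Both limits are required to be finite. By (A2), $G^\infty\ge-M|g^\infty|$. Where $g^\infty\ne0$, the quotient $\gamma=G^\infty/|g^\infty|$ is the *price* of a unit of flux. The pair heats where $g^\infty<0$ and cools where $g^\infty>0$.

**(A4)** For every recession pair, every $z$ and all $\eta'<\eta$,

$$g^\infty(z,\eta)<0\Rightarrow g^\infty(z,\eta')<0,\qquad g^\infty(z,\eta')>0\Rightarrow g^\infty(z,\eta)>0.$$

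This holds under the assumption $g'_y\ge C_0$ of [14], since $g^\infty$ is then nondecreasing. It also holds for $g=-\beta(y)v$ with any $\beta>0$. The next assumption is used only for the converse.

**(A5)** Every sequence in $K$ with $|v_n|\to\infty$ has a subsequence which either defines a recession pair or satisfies $G(\cdot,\cdot,v_n)/|v_n|\to+\infty$ locally uniformly.

Only the values of $y$ near $[\min a,\max b]$ matter. If the assumptions hold for such values only, as in the examples below, we compose the data with a smooth nondecreasing cut-off in $y$. In contrast with [14], our data are continuous, $K$ does not depend on $z$, and the initial state is fixed.

### 2.2 Stationarity and strong stability.

We add the $L^1$ distance to Ekeland's distance and set

$$d(v,\bar v)=|\{v\ne\bar v\}|+\|v-\bar v\|_{1,\Sigma}.\tag{4}$$

An admissible pair $(\bar y,\bar v)$ is *stationary* if, for every $\varepsilon>0$,

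$$J(y,v)\ge J(\bar y,\bar v)-\varepsilon\,d(v,\bar v)$$

for all admissible pairs with $d(v,\bar v)$ small enough. Solutions of $(P)$ are stationary. So are local solutions for the $L^1$ norm, or for Ekeland's distance on the whole of $V_{ad}$.

Set $\Phi(y)=\max_{\overline Q}\max\{y-b,\,a-y\}$. Let $(P_\varepsilon)$ be problem $(P)$ with the state constraint replaced by $\Phi(y)\le\varepsilon$. As in [14], $(P)$ is *strongly stable* if $\inf(P)-\inf(P_\varepsilon)\le C_s\varepsilon$ for some $C_s\ge0$ and all small $\varepsilon\ge0$.

### 2.3 Statement of the main results.

The Hamiltonian is $H(z,y,v,p,\nu)=\nu G(z,y,v)-p\,g(z,y,v)$.

**Theorem 2.1** *Assume (A1)–(A4), and let $(\bar y,\bar v)$ be stationary. Then there exist $\nu\ge0$, $\mu\in\mathcal M(\overline Q)$ and $\bar p$ such that*

$$(\nu,\mu)\ne0,\qquad\langle\mu,\varphi-\bar y\rangle\le0\quad\text{for all }\varphi\in C(\overline Q)\text{ with }a\le\varphi\le b,\tag{5}$$

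$$\begin{aligned}-\frac{\partial\bar p}{\partial t}+A\bar p+f'_y(\bar y)\bar p&=\nu F'_y(\bar y)+\mu|_Q&&\text{in }Q,\\ \frac{\partial\bar p}{\partial n_A}+g'_y(\bar y,\bar v)\bar p&=\nu G'_y(\bar y,\bar v)+\mu|_\Sigma&&\text{on }\Sigma,\\ \bar p(T)&=\nu L'_y(\bar y(T))+\mu|_{\overline\Omega\times\{T\}},\end{aligned}\tag{6}$$

*and the following two statements hold for almost every $z\in\Sigma$. First,*

$$H(z,\bar y(z),\bar v(z),\bar p(z),\nu)=\min_{v\in K}H(z,\bar y(z),v,\bar p(z),\nu).\tag{7}$$

*Second, there is a nonincreasing function $\hat p_z:[a(z),b(z)]\to\mathbb R$ such that*

$$\hat p_z(\bar y(z))=\bar p(z),\qquad \nu G^\infty(z,\eta)-\hat p_z(\eta)\,g^\infty(z,\eta)\ge0\tag{8}$$

*for every $\eta\in[a(z),b(z)]$ and every recession pair.*

*If $(\bar y,\bar v)$ solves $(P)$ and $(P)$ is strongly stable, one can take $\nu=1$.*

Equation (6) is understood by transposition (Section 3.2). Condition (7) is Pontryagin's principle, and (8) is the new condition.

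**Theorem 2.2** *Assume (A1)–(A3) and (A5), and suppose that $L(x,\cdot)$ is convex on $[a(x,T),b(x,T)]$ for every $x$. Let $(\bar y,\bar v)$ be admissible, with $\bar v$ bounded. Suppose that (5)–(8) hold with $\nu=1$, that $\bar p$ is bounded in $Q$, and that its boundary values are continuous on $\overline\Sigma$. Then $(\bar y,\bar v)$ is stationary.*

If $a<\bar y<b$ on $\overline Q$, then (5) forces $\mu=0$. If in addition $\bar v$ is bounded, the solution of (6) is continuous on $\overline Q$. This gives the following equivalence.

**Corollary 2.1** *Assume (A1)–(A5), with $L$ convex as above. An admissible pair with $\bar v$ bounded and $a<\bar y<b$ on $\overline Q$ is stationary if and only if (6)–(8) hold with $\nu=1$ and $\mu=0$.*

**Example 2.1.** Take $A=-\Delta$, $f=F=0$, $y_0=0$, $a=-1$, $b=1$, $K=[0,\infty[$, and

$$g=-v,\qquad G=(2-ky)v,\qquad L=-y,\qquad k\ge0.$$

Since $\int_\Omega y(T)=\int_\Sigma v$, we have $J=\int_\Sigma(1-ky)v$. For $\bar v=0$ we find $\bar y=0$, $\bar p=-1$ and $H=v$, so (7) holds with a strict minimum. Because $\|y\|_\infty\le C\|v\|_{\sigma,\Sigma}$, this control is a strict local minimizer in $L^\sigma(\Sigma)$ for every $k$. It is therefore a strict local minimizer in each of the truncated metric spaces of [14].

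Condition (8) reads $2-k\eta+\hat p_z(\eta)\ge0$, with $\hat p_z\le-1$ on $[0,1]$. It can be satisfied if and only if $k\le1$. For $k\le1$, $\bar v$ is a global solution. For $k>1$, it is not even stationary.

**Example 2.2.** Let $K=[0,\infty[$ and $g=-\beta(y)v$, where the absorption coefficient $\beta$ is positive and strictly increasing. Suppose that $\nu=1$, and that $G=v$ or $G=\sqrt{1+v^2}$. Then (8) is equivalent to $\bar p\ge-1/\beta(b)$. Combining this with (7), we obtain, almost everywhere on $\{\bar y<b\}$,

$$\bar v=0\quad\text{if }G=v,\qquad\qquad \bar v\le\frac{\beta(\bar y)}{\sqrt{\beta(b)^2-\beta(\bar y)^2}}\quad\text{if }G=\sqrt{1+v^2}.$$

These conclusions do not depend on $f$, $F$ or $L$.

**Example 2.3.** Let $K=\mathbb R$, $g=-v$, $G=\omega(y)v$ and $\nu=1$. Condition (7) says only that $\bar p=-\omega(\bar y)$. Condition (8) forces $\hat p_z=-\omega$, so $\omega$ must be nondecreasing on all of $[a(z),b(z)]$.

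**Remark 2.1.** In two common situations (8) adds nothing to (7). If $G$ is superlinear in $v$, there are no recession pairs. If $g'_y\ge C_0$ and every $G^\infty$ is nonnegative and independent of $y$, one may take $\hat p_z=\max\{\bar p,0\}$ below $\bar y$ and $\hat p_z=\min\{\bar p,0\}$ above $\bar y$. In these cases, under the other hypotheses of Theorem 2.2, Pontryagin's principle alone implies stationarity.

**Remark 2.2.** The convexity of $L$ cannot be omitted from Theorem 2.2. In Example 2.1, take instead $G=v$ and $L=-ky^2$. Then $\bar v=0$ satisfies (5)–(8) with $\bar p=0$. Let $v=c\tau^{-1/2}$ for $T-\tau<t<T$ and $v=0$ otherwise. By (10) below, $v$ is admissible for a small fixed $c$, and $d(v,0)=O(\sqrt\tau)$. By (9), half of the mass $c\sqrt\tau|\Gamma|$ of $y(T)$ lies within a distance $C\sqrt\tau$ of $\Gamma$. The Cauchy–Schwarz inequality gives $\int_\Omega y(T)^2\ge c'\sqrt\tau$. Hence $\bar v$ is not stationary when $k$ is large.

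## 3 State equation and adjoint equation.

### 3.1 Estimates for the state.

The Neumann heat kernel $\mathcal K$ of $A$ is symmetric and continuous for $t>0$. By [7, Theorem 3.2.9],

$$0\le\mathcal K(x,x',t)\le Ct^{-N/2}e^{-|x-x'|^2/(Ct)}\qquad\text{for }x,x'\in\overline\Omega,\ 0<t\le T.\tag{9}$$

Let $\mathcal V\phi$ and $\mathcal P\psi$ be the potentials of $\mathcal K$ with densities $\phi$ on $Q$ and $\psi$ on $\Sigma$. Their sum solves $\partial_tw+Aw=\phi$, $\partial_{n_A}w=\psi$, $w(0)=0$. From (9),

$$|\mathcal V\phi(x,t)|\le C\int_0^t\|\phi(t')\|_{\infty}\,dt',\qquad|\mathcal P\psi(x,t)|\le C\int_0^t\frac{\|\psi(t')\|_{\infty}}{\sqrt{t-t'}}\,dt'.\tag{10}$$

Since $\sigma>N+1$, the $L^{\sigma'}$ norms of $\mathcal K(x,\cdot,\cdot)$ on $\Omega\times]0,\delta[$ and on $\Gamma\times]0,\delta[$ tend to zero with $\delta$, uniformly in $x$. Consequently $\mathcal V$ and $\mathcal P$ are compact from $L^\sigma$ into $C(\overline Q)$. They are also bounded from $L^1$ into $L^{\sigma'}(Q)$ and $L^{\sigma'}(\Sigma)$. In each case, the part of the operator with $t-t'<\delta$ has small norm when $\delta$ is small.

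Consider the linear problem

$$\frac{\partial w}{\partial t}+Aw+c_0w=\phi,\qquad\frac{\partial w}{\partial n_A}+c_1w=\psi,\qquad w(0)=0.\tag{11}$$

**Lemma 3.1** *Let $c_0\in L^\infty(Q)$, $\phi\in L^\sigma(Q)$ and $c_1,\psi\in L^\sigma(\Sigma)$. Then (11) has a unique weak solution in $C(\overline Q)$, and*

$$\|w\|_\infty\le C\|\mathcal V\phi+\mathcal P\psi\|_\infty,$$

*where $C$ depends on $c_0,c_1$ only through bounds for their norms. If $c_1$ is bounded, then also*

$$\|w\|_{\sigma',Q}+\|w\|_{\sigma',\Sigma}\le C(\|\phi\|_{1,Q}+\|\psi\|_{1,\Sigma}),$$

*with $C$ depending on bounds for $\|c_0\|_\infty$ and $\|c_1\|_\infty$.*

*Proof.* The problem reads $w=\mathcal V(\phi-c_0w)+\mathcal P(\psi-c_1w)$. On a short time interval, the operator $w\mapsto\mathcal V(c_0w)+\mathcal P(c_1w)$ has norm at most $1/2$ for the norms in question. Iterate over finitely many such intervals. □

The same contraction argument solves (1) with $g(z,y,v(z))$ replaced by any Carathéodory function $\tilde g(z,y)$ such that $|\tilde g|+|\tilde g'_y|$ has a majorant in $L^\sigma(\Sigma)$.

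**Lemma 3.2** *Let $y$ and $y_n$ be the solutions for $\tilde g$ and $\tilde g_n$. Suppose that the majorants are bounded in $L^\sigma(\Sigma)$ and that $\tilde g_n(\cdot,y)\rightharpoonup\tilde g(\cdot,y)$ weakly in $L^\sigma(\Sigma)$. Then $y_n\to y$ uniformly.*

*Proof.* The difference solves (11) with $\phi=0$ and $\psi=\tilde g(\cdot,y)-\tilde g_n(\cdot,y)$. Apply Lemma 3.1 and the compactness of $\mathcal P$. □

The converse theorem will use the following standard entropy inequality.

**Lemma 3.3** *Let $w$ solve (11) with $c_0=c_1=0$. Let $\varphi\in C^1(\overline Q)$ be nonnegative. Let $\theta\in C^1(\mathbb R)$ be nondecreasing, bounded with bounded derivative, and zero on $[-\delta,\delta]$. Then*

$$\int_\Sigma\varphi\,\theta(w)\,\psi\ge-C(\varphi,\theta)\int_{Q\cap\{|w|>\delta\}}\big(|w|+|\nabla w|+|\phi|\big).$$

*Proof.* Put $\Theta(w)=\int_0^w\theta\ge0$ and test the equation with $\varphi\theta(w)$. The left-hand side equals

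$$\int_\Omega(\varphi\Theta(w))(T)+\int_Q\varphi\theta'(w)\sum a_{ij}D_iwD_jw+\int_Q\Big[\theta(w)\sum a_{ij}D_iwD_j\varphi-\Theta(w)\partial_t\varphi-\varphi\theta(w)\phi\Big].$$

The first two terms are nonnegative. The last integrand vanishes where $|w|\le\delta$. □

### 3.2 Adjoint equation.

Let $w_{\phi,\psi}$ solve (11) with $c_0=f'_y(\bar y)$ and $c_1=g'_y(\bar y,\bar v)$. Let $J'_y$ be the derivative of $J(\cdot,\bar v)$ at $\bar y$, which is a bounded linear form on $C(\overline Q)$. The solution of (6), together with its boundary values, is the unique element of $L^{\sigma'}(Q)\times L^{\sigma'}(\Sigma)$ such that

$$\int_Q\bar p\,\phi+\int_\Sigma\bar p\,\psi=\nu J'_yw_{\phi,\psi}+\langle\mu,w_{\phi,\psi}\rangle\qquad\text{for all }(\phi,\psi)\in L^\sigma(Q)\times L^\sigma(\Sigma).\tag{12}$$

It exists by Lemma 3.1. Identity (12) is the Green formula of [14, Theorem 3.2].

## 4 Existence of pulsed perturbations.

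A *profile* is a function $m(z,r)$ in $C_c^\infty(\Sigma\times]0,\infty[)$, where $r$ is a fast time. With it we associate

$$U(z,\xi,r)=\int_0^rm(z,r')\frac{e^{-\xi^2/4(r-r')}}{\sqrt{\pi(r-r')}}\,dr',\qquad\Lambda(z,r)=U(z,0,r).\tag{13}$$

Thus $U_r=U_{\xi\xi}$ for $\xi>0$, $-U_\xi=m$ at $\xi=0$, $U=0$ at $r=0$, and $|U|\le C(1+r)^{-1/2}$.

A *pulse* $S$ consists of two nonnegative profiles $m^\pm$ and two recession pairs $(g^\pm,G^\pm)$, with prices $\gamma^\pm$. We define $U$ and $\Lambda$ from $m=m^+-m^-$. The pulse is *compatible* with $y\in C(\overline Q)$ if the following two conditions hold.

**(C1)** $g^+(z,y+\Lambda)<0$ on $\operatorname{supp}m^+$, and $g^-(z,y+\Lambda)>0$ on $\operatorname{supp}m^-$.

**(C2)** There are constants $h^-\le0\le h^+$ with $h^-\le U\le h^+$. On the projection of $\operatorname{supp}m^+\cup\operatorname{supp}m^-$ to $\Sigma$, we have $y+h^+<b$ if $h^+\ne0$, and $y+h^->a$ if $h^-\ne0$.

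Compatibility is preserved by uniformly small changes of $y$. Put $\alpha=\sum a_{ij}n_in_j$, where $n$ is the outward unit normal. The flux and the cost of the pulse are

$$q_S=\sqrt\alpha\int_0^\infty m\,dr,\qquad I_S(y)=\sum_\pm\int_\Sigma\int_0^\infty\sqrt\alpha\,m^\pm\,\gamma^\pm(z,y+\Lambda)\,drdz.\tag{14}$$

A *mixed control* is a finite formal sum $u=\sum_i\theta_i[v_i]+\sum_j\kappa_j[S_j]$. Here $v_i\in V_{ad}$, $\theta_i\ge0$, $\sum\theta_i=1$, $\kappa_j>0$, and the $S_j$ are pulses. It is compatible with $y$ if all its pulses are. We set

$$q(u,y)=-\sum_i\theta_ig(y,v_i)+\sum_j\kappa_jq_{S_j},\qquad I(u,y)=\sum_i\theta_i\int_\Sigma G(y,v_i)+\sum_j\kappa_jI_{S_j}(y).$$

Both expressions are affine in $u$. The state $y_u$ solves (1) with the boundary condition $\partial_{n_A}y=q(u,y)$. If $u$ is compatible with $y_u$, we define $J(u)$ by (3), with $y=y_u$ and the boundary integral replaced by $I(u,y_u)$.

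**Theorem 4.1** *Assume (A1)–(A3). Let $\bar v\in V_{ad}$, and let $u$ be compatible with $y_u$. Let $c>0$ be a lower bound for $|g_j^\pm(z,y_u+\Lambda_j)|$ on $\operatorname{supp}m_j^\pm$, for all $j$. Then there are $\delta>0$ and controls $v^n\in V_{ad}$, with states $y^n$, such that*

$$J(y^n,v^n)\to J(u),\qquad\limsup_n\Phi(y^n)\le\max\{\Phi(y_u),-\delta\},\tag{15}$$

$$\limsup_nd(v^n,\bar v)\le\sum_i\theta_i\,d(v_i,\bar v)+\frac1c\sum_j\kappa_j\big\|\sqrt\alpha\,(m_j^++m_j^-)\big\|_{L^1}.\tag{16}$$

The proof uses a train of short pulses. Let $j_0$ be the number of pulses in $u$. For $\ell>0$, put $\tau_j=(j_0\kappa_j\ell)^2$, and assign the time slot $T_k=[k\ell,(k+1)\ell[$ to the pulse with index $j\equiv k\pmod{j_0}$. On this slot set

$$r_\ell(t)=\frac{t-k\ell}{\tau_j},\qquad q_\ell(z)=\sqrt{\alpha}\;\tau_j^{-1/2}\,m_j(z,r_\ell(t)).$$

By a change of variables and the convergence of Riemann sums, every $\Psi\in C_c(\Sigma\times]0,\infty[)$ satisfies

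$$\sum_{k\equiv j}\int_{\Gamma\times T_k}\tau_j^{-1/2}\Psi(z,r_\ell(t))\,dz\longrightarrow\kappa_j\int_\Sigma\int_0^\infty\Psi\,drdz\qquad\text{as }\ell\to0.\tag{17}$$

In particular, $q_\ell$ converges to $q=\sum\kappa_jq_{S_j}$ weakly star in $\mathcal M(\overline\Sigma)$.

For $x$ near $\Gamma$, let $\bar x$ be its projection on $\Gamma$. Choose $\varrho\in C^\infty(\overline\Omega)$, positive in $\Omega$ and equal to $|x-\bar x|/\sqrt{\alpha(\bar x)}$ near $\Gamma$. On $\Gamma$ we then have $\sum a_{ij}D_i\varrho D_j\varrho=1$ and $\partial_{n_A}\varrho=-\sqrt\alpha$. Extend $m_j$ and $U_j$ to $x\in\overline\Omega$ by multiplying their values at $\bar x$ by a smooth cut-off $\zeta(x)\in[0,1]$. The cut-off equals $1$ on $\Gamma$ and is supported in a thin collar.

**Lemma 4.1** *As $\ell\to0$, the function $Z_\ell=\mathcal P(q_\ell-q)$ satisfies*

$$Z_\ell(x,t)=U_j\big(x,t,\varrho(x)/\sqrt{\tau_j},r_\ell(t)\big)+o(1)\qquad(t\in T_k,\ j\equiv k),\tag{18}$$

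*uniformly on $\overline Q$.*

*Proof.* Suppose that all the profiles vanish for $r\ge r_0$. Take $\ell$ so small that $r_0\tau_j\le\ell/2$ for all $j$, and let $t\in T_k$.

Fix $\varepsilon>\ell$. Split $\mathcal K$ by a continuous cut-off into a part supported in $t-t'\ge\varepsilon$ and a part supported in $t-t'\le2\varepsilon$. The first part is a continuous kernel on $\overline Q\times\overline\Sigma$. By weak star convergence, its contribution to $Z_\ell$ tends to zero uniformly.

We estimate the second part by (10). The flux $q$ contributes $O(\sqrt\varepsilon)$. For $n\ge1$, the pulse in $T_{k-n}$ satisfies $\int\|q_\ell(t')\|_\infty dt'\le C\ell$ and ends at least $(n-\frac12)\ell$ before $t$. It contributes at most $C\sqrt{\ell/n}$. Only the indices $n\le2\varepsilon/\ell+1$ occur, so these pulses together contribute $O(\sqrt\varepsilon)$. Since $\varepsilon$ is arbitrary,

$$Z_\ell=\mathcal P(q_\ell\chi_{T_k})+o(1)\qquad\text{on }T_k,\text{ uniformly in }k.$$

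Let $\hat Z$ be the first term on the right of (18), write $\tau=\tau_j$, and fix $r_1\ge2r_0$. For $r\le r_1$, the derivatives of $U_j$ are bounded and decay rapidly in $\xi$. Moreover $|1-\sum a_{il}D_i\varrho D_l\varrho|\le C\varrho=C\sqrt\tau\,\xi$. Therefore, for $r\le r_1$,

$$\partial_t\hat Z+A\hat Z=\tau^{-1}\Big(1-\sum a_{il}D_i\varrho D_l\varrho\Big)\partial_\xi^2U_j+O(\tau^{-1/2})=O(\tau^{-1/2}),$$

$$\partial_{n_A}\hat Z=q_\ell+O(1),\qquad\hat Z(k\ell)=0.$$

By (10), $|\mathcal P(q_\ell\chi_{T_k})-\hat Z|\le C(r_1)\sqrt\tau$ for $r\le r_1$. For $r\ge r_1$, both functions are bounded by $Cr_1^{-1/2}$, by (10) and (13). Let $\ell\to0$ and then $r_1\to\infty$. □

*Proof of Theorem 4.1.* We make three successive approximations. If $u$ has no pulses, only the third is needed.

*Step 1. Concentration of the flux.* By (18), $Z_\ell$ is bounded and $|Z_\ell|\le C(1+r_\ell(t))^{-1/2}+o(1)$. Since $\tau_j/\ell\to0$, it tends to zero in measure on $Q$ and on $\Sigma$. Also $Z_\ell(T)\to0$ uniformly, because the profiles vanish near $t=T$.

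Let $y_\ell$ be the state for the boundary condition

$$\partial_{n_A}y+\sum_i\theta_ig(y,v_i)=q_\ell.$$

Then $y_\ell-y_u-Z_\ell$ solves (11) with $\phi=-c_0Z_\ell$ and $\psi=-c_1Z_\ell$, where $|c_0|\le C$ and $|c_1|\le C(1+\sum|v_i|)$. These sources tend to zero in $L^\sigma$. By Lemma 3.1,

$$y_\ell=y_u+Z_\ell+o(1)\qquad\text{uniformly on }\overline Q.\tag{19}$$

Choose the collar so thin that the strict inequalities of (C2) hold, with a margin $\delta$, wherever the extended $U_j$ is nonzero. Where $U_j>0$ we have $a-y_u-U_j\le a-y_u$ and $y_u+U_j-b\le-\delta$. The case $U_j<0$ is symmetric. Hence

$$\limsup_{\ell\to0}\Phi(y_\ell)\le\max\{\Phi(y_u),-\delta\}.$$

For $e=(j,\pm)$, let $q_\ell^e\ge0$ be defined like $q_\ell$, with $m_j^\pm$ in place of $m_j$, on the slots of $S_j$, and let it be zero elsewhere. Write $(g^e,G^e)$ and $\gamma^e$ for the corresponding pair and price. On the support of $q_\ell^e$, (18) and (19) give $y_\ell=y_u+\Lambda_j+o(1)$. So $g^e(y_\ell)$ has the sign required in (C1), and $|g^e(y_\ell)|\ge c-o(1)$. By (17),

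$$\sum_e\int_\Sigma q_\ell^e\,\gamma^e(y_\ell)\longrightarrow\sum_j\kappa_jI_{S_j}(y_u).$$

Likewise, the upper limit of $\sum_e\int_\Sigma q_\ell^e/|g^e(y_\ell)|$ is at most the last term of (16). The integrals of $F(y_\ell)$, $L(y_\ell(T))$ and $G(y_\ell,v_i)$ converge to their values at $y_u$ by dominated convergence.

*Step 2. Production of the flux by large controls.* Fix a small $\ell$. Let $(v_n^e)_n\subset K$ define the pair $(g^e,G^e)$. Set

$$\vartheta_n^e=\frac{q_\ell^e}{|v_n^e|\,|g^e(y_\ell)|},\qquad\vartheta_n=\sum_e\vartheta_n^e,$$

with $\vartheta_n^e=0$ where $q_\ell^e=0$. Then $\vartheta_n\to0$ uniformly. Give the weight $(1-\vartheta_n)\theta_i$ to $v_i$ and the weight $\vartheta_n^e$ to $v_n^e$. The averaged boundary nonlinearity is

$$\tilde g_n(z,\eta)=(1-\vartheta_n)\sum_i\theta_ig(z,\eta,v_i)+\sum_e\vartheta_n^e\,g(z,\eta,v_n^e).$$

Since $\vartheta_n^e|v_n^e|$ is bounded, the $\tilde g_n$ have a common majorant in $L^\sigma(\Sigma)$. Moreover,

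$$\tilde g_n(\cdot,y_\ell)\to\sum_i\theta_ig(y_\ell,v_i)-q_\ell\qquad\text{in }L^\sigma(\Sigma).$$

By Lemma 3.2, the corresponding states $\tilde y_n$ converge uniformly to $y_\ell$. It follows that

$$\int_\Sigma\vartheta_n^eG(\tilde y_n,v_n^e)\to\int_\Sigma q_\ell^e\gamma^e(y_\ell),\qquad\int_\Sigma\vartheta_n^e(1+|v_n^e-\bar v|)\to\int_\Sigma\frac{q_\ell^e}{|g^e(y_\ell)|}.$$

*Step 3. Diffuse perturbations.* Fix $n$. We now have finitely many controls $\hat v_i\in V_{ad}$, with measurable weights $\omega_i\ge0$ whose sum is $1$. Apply Lyapunov's theorem to the first $l$ terms of a dense sequence in $L^1(\Sigma)$, as in [14, Lemma 4.1]. This gives partitions $(E_i^l)_i$ of $\Sigma$ such that $\chi_{E_i^l}\rightharpoonup\omega_i$ weakly star in $L^\infty(\Sigma)$ as $l\to\infty$.

The controls $\sum_i\chi_{E_i^l}\hat v_i$ belong to $V_{ad}$. By Lemma 3.2, their states converge uniformly to $\tilde y_n$. Their costs and their distances to $\bar v$ therefore converge to the corresponding weighted integrals. A diagonal choice of $\ell$, $n$ and $l$ gives (15) and (16). □

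## 5 Proof of the main results.

### 5.1 Proof of Theorem 2.1 (nonqualified form).

*Step 1. First-order variations.* Let $u$ be a mixed control compatible with $\bar y$. Put $u_\rho=(1-\rho)[\bar v]+\rho u$, and let $y_\rho$ be its state. Define

$$\psi_u=q(u,\bar y)+g(\bar y,\bar v),\qquad w_u=w_{0,\psi_u},\qquad\Delta_u=J'_yw_u+I(u,\bar y)-\int_\Sigma G(\bar y,\bar v).$$

By Lemma 3.2, $y_\rho\to\bar y$ uniformly. So $u_\rho$ is compatible with $y_\rho$ for small $\rho$. The quotient $(y_\rho-\bar y)/\rho$ solves (11) with $\phi=0$ and $\psi=q(u,y_\rho)+g(y_\rho,\bar v)$. Its coefficients converge in $L^\sigma$ to $f'_y(\bar y)$ and $g'_y(\bar y,\bar v)$, and $\psi\to\psi_u$ in $L^\sigma$. Lemma 3.1 and dominated convergence yield

$$y_\rho=\bar y+\rho w_u+o(\rho)\ \text{ in }C(\overline Q),\qquad J(u_\rho)=J(\bar y,\bar v)+\rho\Delta_u+o(\rho).\tag{20}$$

The right-hand side of (16) for $u_\rho$ is $O(\rho)$.

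*Step 2. Multipliers.* Suppose that $\Delta_u<0$ and $\Phi(\bar y+w_u)<0$. Since $\Phi$ is convex and Lipschitz, $\Phi(y_\rho)<0$ for small $\rho$. Theorem 4.1 then gives an admissible pair with

$$d(v,\bar v)\le C\rho,\qquad J(y,v)\le J(\bar y,\bar v)+\rho\Delta_u/2.$$

This contradicts stationarity.

Hence the convex set of all pairs $(\bar y+w_u,\Delta_u)$ does not meet the nonempty open convex set $\{\Phi<0\}\times]-\infty,0[$. By the separation theorem there is $(\mu,\nu)\ne0$ such that

$$\langle\mu,\bar y+w_u\rangle+\nu\Delta_u\ge\langle\mu,\varphi\rangle+\nu c\qquad\text{whenever }\Phi(\varphi)\le0,\ c\le0.$$

This forces $\nu\ge0$. The choice $u=[\bar v]$, $c=0$ gives (5). Define $\bar p$ by (12). The choice $\varphi=\bar y$, $c=0$ gives

$$\int_\Sigma\bar p\,\psi_u+\nu\Big(I(u,\bar y)-\int_\Sigma G(\bar y,\bar v)\Big)\ge0.\tag{21}$$

*Step 3. Pontryagin's principle.* In (21) take $u=[v]$, where $v$ equals a constant of $K$ on an arbitrary measurable set and equals $\bar v$ elsewhere. Letting the constant run through a countable dense subset of $K$, we obtain (7).

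Next take $u=[\bar v]+[S]$. For every pulse $S$ compatible with $\bar y$, we get

$$\int_\Sigma\int_0^\infty\sqrt\alpha\,\Big\{m^+\big[\nu\gamma^+(\bar y+\Lambda)+\bar p\big]+m^-\big[\nu\gamma^-(\bar y+\Lambda)-\bar p\big]\Big\}\,drdz\ge0.\tag{22}$$

*Step 4. Isothermal pulses.* Let $\lambda(r)=(\pi r)^{-1/2}\chi_{]0,1[}(r)$. Abel's identity

$$\int_0^r\frac{dr'}{\pi\sqrt{r'(r-r')}}=1$$

shows that the flux $\lambda$ produces the boundary value $1$ on $]0,1[$. More generally, a linear combination of translates of $(\pi r)^{-1/2}\chi_{\{r>0\}}$, cut off at $r=1$, produces a step function $\Lambda$ on $]0,1[$. The function $U$ then stays in the convex hull of $0$ and the values of this step function. This follows from the maximum principle, with Dirichlet data for $r<1$ and zero Neumann data afterwards.

We smooth such fluxes by convolution in $r$ with a mollifier supported in $]0,\varepsilon[$. This replaces $U$ by an average of its translates, so the bounds are preserved. As $\varepsilon\to0$, the fluxes converge in $L^1$, and the boundary values converge boundedly almost everywhere. Thus (22) passes to the limit whenever the smoothed pulses are compatible and satisfy (C1) uniformly.

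Fix a recession pair and $h>0$. Consider the open set

$$O=\{z\in\Sigma\mid\bar y+h<b,\ g^\infty(z,\bar y+h)<0\}.$$

Take $m^+=h\chi\lambda$ and $m^-=0$, where $\chi\in C_c^\infty(O)$ and $0\le\chi\le1$. Then $0\le U\le h$. By (A4), $g^\infty(z,\bar y+h')$ is negative on the compact set $\operatorname{supp}\chi\times[0,h]$, so the smoothed pulses are uniformly compatible. Inequality (22) gives

$$\int_O\sqrt\alpha\,\chi\,\big[\nu\gamma(z,\bar y+h\chi)+\bar p\big]\ge0.$$

Let $\chi$ tend to the characteristic function of an arbitrary compact subset of $O$. We find $\nu\gamma(z,\bar y+h)+\bar p\ge0$ almost everywhere in $O$. Cooling pulses with $h<0$ are treated symmetrically.

Now let $h$ run through the rationals, and let the pair run through a countable dense set of recession pairs. By continuity, for almost every $z$, every recession pair and every $\eta\in[a(z),b(z)]$,

$$\begin{aligned}\bar p(z)&\ge-\nu\gamma(z,\eta)&&\text{if }\eta\ge\bar y(z)\text{ and }g^\infty(z,\eta)<0,\\ \bar p(z)&\le\nu\gamma(z,\eta)&&\text{if }\eta\le\bar y(z)\text{ and }g^\infty(z,\eta)>0.\end{aligned}\tag{23}$$

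The case $\eta=\bar y(z)$ is obtained by dividing the inequality in (7) by $|v_n|$ and passing to the limit.

*Step 5. Cycles.* We show that, for almost every $z$ and any two recession pairs,

$$\nu\big[\gamma^+(z,\eta_1)+\gamma^-(z,\eta_2)\big]\ge0\quad\text{if }a\le\eta_2\le\eta_1\le b\text{ and }g^+(z,\eta_1)<0<g^-(z,\eta_2).\tag{24}$$

By continuity, we may assume that $a<\eta_2<\eta_1<b$ and that both values differ from $\bar y(z)$. If $\eta_2<\bar y(z)<\eta_1$, then (24) follows from (23). The two remaining cases are symmetric. We treat the case where $h_i=\eta_i-\bar y(z)$ satisfy $0<h_2<h_1$.

The point $z$ belongs to the open set

$$O=\{\bar y+h_1<b,\ g^+(\cdot,\bar y+h_1)<0<g^-(\cdot,\bar y+h_2)\}\subset\Sigma.$$

Put $r_i=\frac13+\frac i{6n}$ for $1\le i\le2n$, and

$$C_n=\bigcup_{i=1}^n\,]r_{2i-1},r_{2i}[,\qquad\lambda_n(r)=\chi_{]0,1[}(r)\sum_{i:\,r_i<r}\frac{(-1)^i}{\sqrt{\pi(r-r_i)}}.$$

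The flux $\lambda_n$ produces the boundary value $-\chi_{C_n}$ on $]0,1[$. The sum is alternating, with terms of increasing modulus. So $\lambda_n$ is negative on $C_n$ and nonnegative elsewhere.

Let $M_n^\pm$ be the integrals of its positive and negative parts $\lambda_n^\pm$. The difference

$$M_n^+-M_n^-=\frac2{\sqrt\pi}\sum_i(-1)^i\sqrt{1-r_i}$$

is bounded. On each interval of $C_n$, keeping only the last two terms of the sum shows that the integral of $\lambda_n^-$ is at least $\frac2{\sqrt\pi}(2-\sqrt2)(6n)^{-1/2}$. Hence $M_n^-\to\infty$ and $M_n^+/M_n^-\to1$.

Take $\chi_0,\chi\in C_c^\infty(O)$ with values in $[0,1]$ and $\chi_0=1$ on $\operatorname{supp}\chi$. Set

$$m^+=h_1\chi_0\lambda+(h_1-h_2)\chi\lambda_n^+,\qquad m^-=(h_1-h_2)\chi\lambda_n^-.$$

For $0<r<1$ we have $\Lambda=h_1\chi_0-(h_1-h_2)\chi\,\chi_{C_n}$. Therefore $0\le U\le h_1$ everywhere, and $\Lambda\ge h_2$ on $\operatorname{supp}\chi\times]0,1[$. The support of $m^-$ lies in $\operatorname{supp}\chi\times[\frac13,\frac23]$. By (A4), the smoothed pulses are uniformly compatible for $\varepsilon<1/6$, so (22) applies.

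The contribution of $h_1\chi_0\lambda$ to (22) is bounded independently of $n$. Dividing by $M_n^-$ and letting $n\to\infty$, we obtain

$$\nu\int_O\sqrt\alpha\,\chi\,\Big[\gamma^+(\bar y+h_1)+\gamma^-\big(\bar y+h_1-(h_1-h_2)\chi\big)\Big]\ge0.$$

Let $\chi$ tend to the characteristic function of a compact subset of $O$. This gives $\nu[\gamma^+(\bar y+h_1)+\gamma^-(\bar y+h_2)]\ge0$ almost everywhere in $O$. By continuity it holds everywhere in $O$, which proves (24).

*Step 6. Construction of $\hat p_z$.* Fix $z$ at which (23) and (24) hold. Define $\hat p_z(\eta)$ as the supremum of the following numbers:

- the constant $-\max\{\nu M,|\bar p(z)|\}$;
- all the values $-\nu\gamma(z,\eta')$, where $\eta\le\eta'\le b(z)$ and the pair satisfies $g^\infty(z,\eta')<0$;
- the number $\bar p(z)$, if $\eta\le\bar y(z)$.

This function is nonincreasing, and it is finite because $\gamma\ge-M$. By (23), $\hat p_z(\bar y(z))=\bar p(z)$.

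If $g^\infty(z,\eta)<0$, the inequality in (8) holds by construction. If $g^\infty(z,\eta)>0$, each number in the list is at most $\nu\gamma(z,\eta)$. This follows respectively from $\gamma\ge-M$, from (24) and from (23). If $g^\infty(z,\eta)=0$, then $G^\infty(z,\eta)\ge0$ by (A2). Thus (8) holds in all cases. □

### 5.2 Proof of Theorem 2.1 (qualified form).

Let $(\bar y,\bar v)$ solve $(P)$, and let $(P)$ be strongly stable. Then

$$J(y,v)+C_s\Phi(y)^+\ge J(\bar y,\bar v)$$

for every $v\in V_{ad}$ whose state $y$ has $\Phi(y)^+$ small enough. By Theorem 4.1, the same inequality holds for $u_\rho$ when $\rho$ is small. With (20) and the convexity of $\Phi$, this gives

$$\Delta_u+C_s\Phi(\bar y+w_u)^+\ge0.$$

In Step 2 we may therefore separate from the larger open convex set $\{(\varphi,c)\mid c+C_s\Phi(\varphi)^+<0\}$. Its projection is all of $C(\overline Q)$, so $\nu=0$ would imply $\mu=0$. Hence we can normalize $\nu=1$. The other steps are unchanged. □

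### 5.3 Proof of Theorem 2.2.

Let $(y,v)$ be admissible. Put

$$d=d(v,\bar v)\le1,\qquad w=y-\bar y,\qquad\psi=g(y,\bar v)-g(y,v).$$

We omit $\nu=1$ from the arguments of $H$.

*Step 1. Expansion of the cost.* The state constraints bound $w$. Since $\bar v$ is bounded, $\|\psi\|_{1,\Sigma}\le Cd$, and $w$ solves (11) with $\phi=0$ and bounded coefficients $c_0,c_1$. Lemma 3.1 and the energy identity give

$$\|w\|_{\sigma',Q}+\|w\|_{\sigma',\Sigma}\le Cd,\qquad\|\nabla w\|_{2,Q}^2\le Cd.\tag{25}$$

In particular, for each $\delta>0$, the set $\{|w|>\delta\}$ has measure at most $C_\delta d^{\sigma'}$, both in $Q$ and in $\Sigma$.

The first-order Taylor remainders at $\bar y$ of $f$, $F$, $g(\cdot,\bar v)$ and $G(\cdot,\bar v)$ are bounded by $|w|\,\omega(|w|)$, for a bounded modulus of continuity $\omega$. Their $L^1$ norms are at most $C\omega(\delta)d+C_\delta d^{\sigma'}$ for every $\delta$, and so they are $o(d)$.

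We apply (12) to $w$, with the remainders of $f$ and $g$ included in the sources. Using the boundedness of $\bar p$, the convexity of $L$ and the inequality $\langle\mu,w\rangle\le0$, we get

$$J(y,v)-J(\bar y,\bar v)\ge\int_\Sigma\big[G(y,v)-G(y,\bar v)+\bar p\,\psi\big]-o(d).\tag{26}$$

*Step 2. Regularization of $\hat p$.* Let $\Sigma_0$ be a set of full measure on which (7) and (8) hold. Put $M'=\max\{M,\|\bar p\|_{\infty,\Sigma}\}$. Since $G^\infty\ge-M|g^\infty|$, truncating $\hat p_z$ to $[-M',M']$ preserves (8). We may thus assume $|\hat p_z|\le M'$.

Fix $\varepsilon>0$. We claim that there are $\delta_0>0$ and $N_0$ such that

$$H(z,\eta,v,\hat p_{z'}(\eta'))\ge-\varepsilon|v|\tag{27}$$

whenever $v\in K$, $|v|\ge N_0$, $z\in\overline\Sigma$, $z'\in\Sigma_0$, $\eta'\in[a(z'),b(z')]$ and $|z-z'|+|\eta-\eta'|\le\delta_0$.

Otherwise (27) fails along sequences with $|v_n|\to\infty$ and $|z_n-z_n'|+|\eta_n-\eta_n'|\to0$. Pass to a subsequence given by (A5). If $G/|v_n|\to+\infty$, the bounds on $\hat p$ and $g$ give a contradiction. If $(v_n)$ defines a recession pair, the left-hand side of (27), divided by $|v_n|$, equals

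$$G^\infty(z_n',\eta_n')-\hat p_{z_n'}(\eta_n')\,g^\infty(z_n',\eta_n')+o(1).$$

This contradicts (8), and the claim follows.

Put $\delta=\delta_0/6$. Choose finitely many points $z_k\in\Sigma_0$ and nonnegative functions $\varphi_k\in C^\infty(\overline Q)$ with $\sum\varphi_k=1$ on $\overline\Sigma$. We require that, on $\overline\Sigma\cap\operatorname{supp}\varphi_k$, each of $z,\bar y,a,b$ differs from its value at $z_k$ by at most $\delta$, and that $|\bar p-\bar p(z_k)|\le\varepsilon$ there. This is possible because $\bar p$ is continuous on $\overline\Sigma$.

Extend $\hat p_{z_k}$ to $\mathbb R$ by its endpoint values. Let $p_k$ be the convolution, with a mollifier supported in $[-\delta,\delta]$, of

$$w\longmapsto\hat p_{z_k}\big(\bar y(z_k)+\operatorname{sgn}(w)(|w|-2\delta)^+\big).$$

Then $p_k$ is smooth and nonincreasing, and it equals $\bar p(z_k)$ on $[-\delta,\delta]$. For $z\in\overline\Sigma\cap\operatorname{supp}\varphi_k$, the number $p_k(w(z))$ is an average of values $\hat p_{z_k}(\eta')$ with $\eta'\in[a(z_k),b(z_k)]$ and $|\eta'-y(z)|\le5\delta$.

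Set $\tilde p(z,w)=\sum_k\varphi_k(z)p_k(w)$. Since $H$ is affine in $p$, (27) gives

$$|\tilde p(z,0)-\bar p(z)|\le\varepsilon,\qquad H(z,y,v,\tilde p(z,w))\ge-\varepsilon|v|\quad\text{where }|v|\ge N_0.\tag{28}$$

*Step 3. Exchange of $\bar p$ for $\tilde p$.* Apply Lemma 3.3 with $\varphi=\varphi_k$ and $\theta=p_k(0)-p_k$, and with the sources $-c_0w$ in $Q$ and $\psi-c_1w$ on $\Sigma$. Summing over $k$ and using (25), we obtain

$$\int_\Sigma\big[\tilde p(z,0)-\tilde p(z,w)\big]\psi\ge-C_\varepsilon\big(d^{\sigma'}+d^{(1+\sigma')/2}\big)=-o(d).$$

Together with (26) and (28), this yields

$$J(y,v)-J(\bar y,\bar v)\ge\int_{\{v\ne\bar v\}}\big[H(z,y,v,\tilde p(z,w))-H(z,y,\bar v,\tilde p(z,w))\big]-C\varepsilon d-o(d).\tag{29}$$

Here and below, $C$ is independent of $\varepsilon$.

*Step 4. Conclusion.* The function $H(z,y,\bar v,\tilde p)$ is bounded independently of $\varepsilon$. Increase $N_0$ so that $\varepsilon N_0$ exceeds this bound. Where $|v|\ge N_0$, the integrand in (29) is then at least $-2\varepsilon|v|$, by (28).

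Where $|v|<N_0$, we compare the integrand with $H(z,\bar y,v,\bar p)-H(z,\bar y,\bar v,\bar p)$, which is nonnegative by (7). Since $|\tilde p(z,w)-\bar p|\le\varepsilon+C_\varepsilon|w|$, the two differ by at most $C\varepsilon(1+|v|)+C_\varepsilon|w|$.

Finally, by (25) and Hölder's inequality,

$$\int_{\{v\ne\bar v\}}(1+|v|)\le Cd,\qquad\int_{\{v\ne\bar v\}}|w|\le Cd^{1+1/\sigma}.$$

Hence $J(y,v)-J(\bar y,\bar v)\ge-C\varepsilon d-o(d)$. Since $\varepsilon$ is arbitrary, $(\bar y,\bar v)$ is stationary. □

## References

[1] N. Arada, Relaxation of optimal control problems in $L^p$-spaces, ESAIM Control Optim. Calc. Var., Vol. 6 (2001), p. 73-95.

[2] A. Bressan, F. Rampazzo, On differential systems with vector-valued impulsive controls, Boll. Un. Mat. Ital. B (7), Vol. 2 (1988), p. 641-656.

[3] E. Casas, Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations, SIAM J. Control Optim., Vol. 35 (1997), p. 1297-1327.

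[4] E. Casas, C. Clason, K. Kunisch, Parabolic control problems in measure spaces with sparse solutions, SIAM J. Control Optim., Vol. 51 (2013), p. 28-63.

[5] E. Casas, J. P. Raymond, H. Zidani, Pontryagin's principle for local solutions of control problems with mixed control-state constraints, SIAM J. Control Optim., Vol. 39 (2000), p. 1182-1203.

[6] D. Cioranescu, F. Murat, A strange term coming from nowhere, in "Topics in the Mathematical Modelling of Composite Materials", Birkhäuser, Boston, 1997, p. 45-93.

[7] E. B. Davies, "Heat Kernels and Spectral Theory", Cambridge University Press, 1989.

[8] D. Henrion, M. Kružík, T. Weisser, Optimal control problems with oscillations, concentrations and discontinuities, Automatica, Vol. 103 (2019), p. 159-165.

[9] B. Hu, J. Yong, Pontryagin maximum principle for semilinear and quasilinear parabolic equations with pointwise state constraints, SIAM J. Control Optim., Vol. 33 (1995), p. 1857-1880.

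[10] M. Kružík, T. Roubíček, Optimization problems with concentration and oscillation effects: relaxation theory and numerical approximation, Numer. Funct. Anal. Optim., Vol. 20 (1999), p. 511-530.

[11] X. Li, J. Yong, "Optimal Control Theory for Infinite Dimensional Systems", Birkhäuser, Boston, 1995.

[12] I. Mazari-Fouquer, G. Nadin, Localising optimality conditions for the linear optimal control of semilinear equations via concentration results for oscillating solutions of linear parabolic equations, arXiv:2205.11847.

[13] M. Motta, F. Rampazzo, R. Vinter, Normality and gap phenomena in optimal unbounded control, arXiv:1805.03407.

[14] J. P. Raymond, H. Zidani, Pontryagin's principle for state-constrained control problems governed by parabolic equations with unbounded controls, SIAM J. Control Optim., Vol. 36 (1998), p. 1853-1879.

[15] J. P. Raymond, H. Zidani, Hamiltonian Pontryagin's principles for control problems governed by semilinear parabolic equations, Appl. Math. Optim., Vol. 39 (1999), p. 143-177.

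[16] J. Warga, "Optimal Control of Differential and Functional Equations", Academic Press, New York, 1972.
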